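\documentclass[letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\newcommand{\w}{\bm{w}}
\newcommand{\vl}{\bm{\ell}}
\newcommand{\vL}{\bm{L}}
\newcommand{\vm}{\bm{m}}
\newcommand{\vmu}{\bm{\mu}}
\newcommand{\vpi}{\bm{\pi}}
\newcommand{\vxi}{\bm{\xi}}
\newcommand{\vZ}{\bm{Z}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\floor}[1]{\lfloor #1 \rfloor}
\newcommand{\ceil}[1]{\lceil #1 \rceil}
\newcommand{\RAH}{R_{\textnormal{AdaHedge}}}

\title{AdaHedge Adapts to Every Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
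\maketitle

\begin{abstract}
Adaptive algorithms for decision-theoretic online learning are known to have small regret on stochastic data that satisfy a particular condition, such as a gap or a Bernstein condition. We dispense with such conditions. For an arbitrary distribution of i.i.d.\ losses on $K$ actions, let $G_t$ be the least expected regret after $t$ rounds of any algorithm, including algorithms that know the distribution. We prove that the original AdaHedge algorithm has regret $O(\sum_{t\le T}G_t/t+\ln K)$, in expectation and with exponential tails. Up to a constant factor and an additive $\ln K$, it therefore attains every polynomial rate that any algorithm attains on any distribution. We also show that this is the true price of not knowing the distribution: for every regular upper bound on $G_t$ we determine the minimax regret up to an absolute constant, and AdaHedge attains it. The proofs rest on a formula that expresses the expected mixability gap of Hedge in terms of the optimal regrets $G_t$.
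\end{abstract}

\section{Introduction}

In \emph{decision-theoretic online learning} \cite{FS,CBL} an agent repeatedly spreads a unit of probability over $K$ actions, observes a loss in $[0,1]$ for each of them, and pays the weighted average. Its \emph{regret} after $T$ rounds is the amount by which its total loss exceeds that of the action that turned out best. With a suitably small learning rate, the \emph{Hedge} algorithm has regret $O(\sqrt{T\ln K})$ on all sequences, and in the worst case nothing better is possible.

Van Erven, Gr\"unwald, Koolen and De Rooij \cite{AH} proposed to let the data set the learning rate. Their algorithm, \emph{AdaHedge}, takes an observable quantity, the cumulative \emph{mixability gap}, as a measure of how difficult the problem is, and lowers the rate only when this quantity has grown large. It is safe in the worst case, and its regret is bounded when one action beats the others by a fixed margin in expectation. Later work has lengthened the list of favourable cases. With a margin of $\alpha$, the optimal regret is of order $\ln(K)/\alpha$ \cite{GSE,MG}. Second-order algorithms adapt to Bernstein conditions, which interpolate between this case and the worst one \cite{KGE}. Other methods stay within a constant or polylogarithmic factor of a designated competitor, such as Follow-the-Leader \cite{FF,SMART} or Hedge with a well-chosen learning rate \cite{LLR}. Each of these results fixes in advance what it means for data to be easy. None of them says that the algorithm does well whenever it is possible to do well.

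Suppose, for example, that the actions are classifiers from a class of VC dimension $d\ll\ln K$, applied to i.i.d.\ examples. Their losses are strongly correlated, and regret $O(\sqrt{dT})$ is attainable. Gap and Bernstein conditions cannot register this, because they compare each action with the best one separately. One could add a condition to cover this example, but there is no reason to expect that the list would then be complete.

We use instead a notion of easiness that involves no choice. Given a distribution $P$ of loss vectors, let $G_t$ be the smallest expected regret after $t$ i.i.d.\ rounds of \emph{any} algorithm, even one designed for this particular $P$. Our main result is that for every $P$
\begin{equation}\label{eq:intro}
  \E \RAH(T)=O\Big(\sum_{t=1}^T\frac{G_t}{t}+\ln K\Big).
\end{equation}
Thus, if some algorithm has regret $O(t^\gamma)$ under $P$ for some $\gamma>0$, for whatever reason, then so has AdaHedge, apart from the additive term. A refinement of \eqref{eq:intro} shows that AdaHedge never loses more than a factor $O(\min\{\ln K,\ln T\})$ to $\max_{t\le T}G_t$. We prove a lower bound that matches this refinement for every regular growth profile of $G_t$. Along the way we find that the expected mixability gap is approximately $\sum_{t\le T}G_t/t-G_T$, which justifies its use in \cite{AH} as a measure of difficulty. To our knowledge, no earlier result compares an adaptive algorithm with the optimal one in this way.

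Several ingredients have a history. The quantity $G_t$ is the Jensen gap that Abernethy et al.\ \cite{AABR} use to bound minimax regret from below, and it appears as one of two separately bounded parts of the expected regret in \cite{Mayo}. Here it bounds the other part as well. In statistics $G_t/t$ is known as the expected empirical excess risk \cite{BM}. It is a relative of the local and offset Rademacher complexities \cite{Kol,LRS}, which give upper bounds on excess risk but need not bound the regret on a given distribution from below. We use a leave-one-out argument that is familiar from the random permutation model \cite{KKM}, and Lindeberg's method for soft maxima \cite{Cha,CCK}, here in a form without an error term. A link between posterior variance and generalisation error was established asymptotically by Watanabe \cite{Wat}. Recently, Voitovych et al.\ \cite{VBRS} controlled the variance of exponential weights at a constant learning rate by injecting Gaussian noise.

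\paragraph{Outline}
Section~\ref{sec:gap} evaluates the mixability gap on i.i.d.\ losses. Section~\ref{sec:adahedge} derives the regret bound for AdaHedge, and Section~\ref{sec:easy} shows that it cannot be improved. Section~\ref{sec:examples} compares it with earlier guarantees on examples. The main technical lemma is proved in Section~\ref{sec:proof}, and Section~\ref{sec:conclusion} lists what remains open. The longer proofs are collected in the Additional Material at the end.

\section{The Mixability Gap on I.I.D.\ Losses}\label{sec:gap}

\paragraph{Setting}
There are $K\ge2$ actions. In round $t$ an algorithm $A$ chooses a probability vector $\w_t$ on the basis of the earlier losses, and then sees $\vl_t\in[0,1]^K$. We write $\vL_t=\vl_1+\dots+\vl_t$ and $L_t^*=\min_kL_t^k$, so that the regret is
\[
  R_A(T)=\sum_{t=1}^T\w_t\cdot\vl_t-L_T^*.
\]
The vectors $\vl_t$ are drawn independently from a distribution $P$, under which the coordinates may depend on each other in any way. Let $\vmu=\E\vl_1$, fix an action $k^*$ with the smallest mean $\mu^*$, and put
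\[
  m^k=\mu^k-\mu^*,\qquad \vxi_t=\vl_t-\vmu,\qquad \vZ_t=\vxi_1+\dots+\vxi_t.
\]
All constants hidden in $O$, $\Omega$ and $\Theta$ are absolute.

\paragraph{The Optimal Regret}
By optional stopping, every algorithm and every bounded stopping time $\tau$ satisfy
\begin{equation}\label{eq:split}
  \E R_A(\tau)=\E\sum_{t\le\tau}\w_t\cdot\vm+\E\big[L_\tau^{k^*}-L_\tau^*\big].
\end{equation}
The first term is nonnegative, and it vanishes for the algorithm that always plays $k^*$. The optimal regret under $P$ and its harmonic sum are therefore
\[
  G_t=\min_A\E R_A(t)=t\mu^*-\E L_t^*,\qquad S_T=\sum_{t=1}^T\frac{G_t}{t}.
\]
By Jensen's inequality $G_t/t$ is nonincreasing, so $G_T\le S_T$. For $K=2$, Kac's formula for random walks \cite{Kac} identifies $S_T$ as $\E\max_{t\le T}(L_t^{k^*}-L_t^*)$.

\paragraph{Hedge}
Given a prior $\vpi$ with positive coordinates and a learning rate $\eta>0$, Hedge plays $w_{t+1}^k\propto\pi^ke^{-\eta L_t^k}$. The prior is uniform unless we say otherwise. In terms of the convex function
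\[
  F(\vx)=\ln\sum_k\pi^ke^{-x^k},
\]
the cumulative \emph{mix loss} is $M_t=-F(\eta\vL_t)/\eta$. It exceeds $\w_{t+1}\cdot\vL_t$ by $1/\eta$ times the Kullback--Leibler divergence of $\w_{t+1}$ from $\vpi$. Hence
\begin{equation}\label{eq:sandwich}
  L_t^*\le\w_{t+1}\cdot\vL_t\le M_t,\qquad\text{and}\qquad M_t\le L_t^*+\frac{\ln K}{\eta}\ \text{ for the uniform prior.}
\end{equation}
We will compare $M_t$ with its noiseless counterpart $N_t(\eta)=-F(\eta t\vm)/\eta$. As a function of real $t\ge0$ this is concave, starts at $0$ and has slope in $[0,1]$. Its definition and Jensen's inequality give
\begin{equation}\label{eq:N}
  N_{t/n}(n\eta)=\frac{N_t(\eta)}{n},\qquad \E M_t\le t\mu^*+N_t(\eta).
\end{equation}
Finally, let $\Var_{\w}(\vy)=\min_c\sum_kw^k(y^k-c)^2$. If $\tilde w^k\propto w^ke^{-x^k}$ and the coordinates of $\vx$ lie in an interval of length $a$, then $e^{-a}\le\tilde w^k/w^k\le e^a$, and consequently
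\begin{equation}\label{eq:stable}
  e^{-a}\Var_{\w}(\vy)\le\Var_{\tilde\w}(\vy)\le e^a\Var_{\w}(\vy)\qquad\text{for all }\vy.
\end{equation}

\paragraph{The Mixability Gap and the Optimal Regret}
The mixability gap $\delta_t$ of \cite{AH} compares the mix loss of round $t$ with the loss of the weights before the update. We pair it with a second gap, which uses the weights after the update:
\[
  \delta_t=\w_t\cdot\vl_t-(M_t-M_{t-1}),\qquad \delta_t^+=(M_t-M_{t-1})-\w_{t+1}\cdot\vl_t.
\]
With $\Delta_T(\eta)=\sum_{t\le T}\delta_t$, the total loss of Hedge is $M_T+\Delta_T(\eta)$. The two gaps are nearly equal on every sequence.

\begin{lemma}\label{lem:twogaps}
For any prior and $\eta>0$ we have $e^{-\eta}\delta_t^+\le\delta_t\le e^\eta\delta_t^+$ and $0\le\delta_t\le\min\{\tfrac{\eta}{8},\tfrac{\eta}{2}e^\eta\Var_{\w_t}(\vl_t)\}$.
\end{lemma}

\begin{proof}
Let $v(u)$ be the variance of $\vl_t$ under the weights proportional to $w_t^ke^{-u\ell_t^k}$. This is the second derivative of $u\mapsto\ln(\w_t\cdot e^{-u\vl_t})$, so Taylor's formula at $0$ and at $\eta$ gives
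\[
  \delta_t=\int_0^\eta\Big(1-\frac u\eta\Big)v(u)\dif u,\qquad
  \delta_t^+=\int_0^\eta\Big(1-\frac u\eta\Big)v(\eta-u)\dif u.
\]
Now $0\le v\le1/4$, and by \eqref{eq:stable} any two values of $v$ on $[0,\eta]$ are within a factor $e^\eta$.
\end{proof}

The advantage of $\delta_t^+$ is that its expectation is easy to evaluate. Since $\w_{t+1}$ is a symmetric function of $\vl_1,\dots,\vl_t$, we have $\E[\w_{t+1}\cdot\vl_t]=\E[\w_{t+1}\cdot\vL_t]/t$. So for any prior and $0\le s\le h$,
\begin{equation}\label{eq:loo}
  \E\sum_{s<t\le h}\delta_t^+=\E[M_h-M_s]-\sum_{s<t\le h}\frac{\E[\w_{t+1}\cdot\vL_t]}{t}.
\end{equation}

\begin{theorem}\label{thm:formula}
For every $P$, $T$ and $\eta>0$,
\[
  e^{-\eta}\Big(S_T-G_T-(1+\ln T)\frac{\ln K}{\eta}\Big)\le\E\Delta_T(\eta)\le e^\eta\Big(S_T-G_T+\frac{\ln K}{\eta}\Big).
\]
In particular, the expected regret of Hedge is at most $e^\eta S_T+(1+e^\eta)\ln(K)/\eta$.
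\end{theorem}

\begin{proof}
Take $s=0$ and $h=T$ in \eqref{eq:loo}. If $M_T$ is replaced by $L_T^*$ and each $\w_{t+1}\cdot\vL_t$ by $L_t^*$, the right-hand side becomes $S_T-G_T$. By \eqref{eq:sandwich}, each replaced quantity exceeds its replacement by an amount in $[0,\ln(K)/\eta]$. Lemma~\ref{lem:twogaps} now gives both inequalities, and the regret is at most $\Delta_T(\eta)+\ln(K)/\eta$.
\end{proof}

\paragraph{Small Learning Rates}
Hedge with $\eta=1$ thus satisfies \eqref{eq:intro}, but its regret is linear in the worst case. Smaller learning rates are needed for safety, and they also allow a better bound. Let
\[
  B_s=1+\max_{0\le t\le s}\max_k\E\big(L_t^{k^*}-L_t^k\big)_+\ \le\ 1+\max_{0\le t\le s}G_t,
\]
where the inner expectation is the optimal regret when only the actions $k^*$ and $k$ are present. We define the \emph{difficulty} of $P$ at horizon $T$ as
\begin{equation}\label{eq:D}
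  D_T=\min_{0\le s\le T}\Big\{B_s\ln K+\sum_{s<t\le T}\frac{G_t}{t}\Big\}.
\end{equation}
Note that $\ln K\le D_T\le S_T+\ln K$. The following variant of Theorem~\ref{thm:formula} is proved in the Additional Material.

\begin{lemma}\label{lem:base}
Let $\eta_0=\ln(K)/(200D_T)$. For any prior, $\eta\le\eta_0$ and $h\le T$, we have $\E\Delta_h(\eta)\le4\big(N_h(\eta)+D_T\big)$.
\end{lemma}

Neither bound suffices for AdaHedge, which abandons a learning rate when the gap reaches about $\ln(K)/\eta$. Both allow a gap of that size however small $\eta$ is. The missing fact is that dividing the learning rate by $n$, which multiplies the budget by about $n$, multiplies the expected gap by only $O(\sqrt n)$. This is our main technical lemma, proved in Section~\ref{sec:proof}.

\begin{lemma}\label{lem:root}
For every $P$, any prior, $\eta\in(0,1]$ and all integers $n\ge16$ and $h\ge1$,
\[
  \E\Delta_h(\eta/n)\le45\sqrt n\,\big(\E\Delta_{\ceil{h/n}}(\eta)+1\big).
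\]
\end{lemma}

\section{The AdaHedge Algorithm}\label{sec:adahedge}

We analyse the algorithm of \cite{AH} with its parameter set to $\phi=2$. It works in segments $i=1,2,\ldots$, as follows.
\begin{quote}
In segment $i$, start Hedge from uniform weights with learning rate $\eta_i=2^{1-i}$. Add up the mixability gaps of the rounds in this segment, and pass to segment $i+1$ as soon as the sum reaches the budget $b_i=\big(\tfrac1{\eta_i}+\tfrac1{e-1}\big)\ln K$.
\end{quote}
On every loss sequence its regret is $O(\sqrt{L_T^*\ln K}+\ln(L_T^*+2)\ln K)$ \cite[Theorem~5]{AH}. Our results also hold for the variant \emph{without restarts}, which has the same budgets but plays $w_{t+1}^k\propto e^{-\eta_iL_t^k}$ in segment $i$, using all past losses. The first step is essentially Lemma~4 of \cite{AH}.

\begin{lemma}\label{lem:segments}
If AdaHedge has used at most $i$ segments by round $t$, then $\RAH(t)\le3\cdot2^i\ln K$.
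\end{lemma}

\begin{proof}
The gap accumulated in segment $j$ is at most $b_j+1/8$. In both variants, \eqref{eq:sandwich} shows that the mix loss of the segment exceeds the increase of $L^*$ over the segment by at most $\ln(K)/\eta_j$. These two terms add up to at most $(2^j+1)\ln K$. Sum over $j\le i$.
\end{proof}

It remains to show that large budgets are rarely depleted.

\begin{lemma}\label{lem:tail}
There is an absolute constant $C_0\ge1$ such that for every $P$, $T$ and $\eta>0$,
\[
  \Pr\Big(\Delta_T(\eta)\ge\frac{\ln K}{\eta}\Big)\le\exp\Big(1-\frac{\ln K}{C_0\,\eta\,D_T}\Big).
\]
\end{lemma}

The proof is in the Additional Material. It tracks $M_t-L_t^{k^*}=\ln(Kw_{t+1}^{k^*})/\eta$, which measures the progress of the weights towards $k^*$ and cannot exceed $\ln(K)/\eta$. Time is cut into blocks, and Lemmas~\ref{lem:base} and~\ref{lem:root} show that a typical block adds much more to the progress than to the gap. We can now prove our main result.

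\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that for every distribution $P$ on $[0,1]^K$, every $T$ and every $\delta\in(0,1]$, with probability at least $1-\delta$,
\[
  \max_{t\le T}\RAH(t)\le C\,D_T\ln\frac e\delta.
\]
Moreover, $\E\max_{t\le T}\RAH(t)\le2C\,D_T\le2C\big(\sum_{t\le T}G_t/t+\ln K\big)$.
\end{theorem}

\begin{proof}
The probability that segment $i$ depletes its budget by round $T$ is at most $\Pr(\Delta_T(\eta_i)\ge\ln(K)/\eta_i)$. With restarts, this holds because the segment begins at a stopping time and is therefore a fresh run of Hedge on i.i.d.\ losses. Without restarts, it holds because the gaps in the segment are among the nonnegative terms of $\Delta_T(\eta_i)$.

Let $y\ge6\ln K$, and let $i\ge1$ be the largest integer with $3\cdot2^i\ln K\le y$, so that $\ln(K)/\eta_i>y/12$. By Lemma~\ref{lem:segments}, the regret can exceed $y$ only after segment $i$ has depleted its budget. With $C=12C_0$, Lemma~\ref{lem:tail} gives
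\[
  \Pr\Big(\max_{t\le T}\RAH(t)>y\Big)\le\exp\Big(1-\frac{y}{C D_T}\Big).
\]
For $y<6\ln K$ this holds trivially, as the right-hand side exceeds one. Solving for $y$ gives the first claim, and integrating over $y$ gives the second.
\end{proof}

\section{Easy Instances}\label{sec:easy}

Since $G_t$ is a lower bound for all algorithms, Theorem~\ref{thm:main} compares AdaHedge with all of them at once.

\begin{corollary}\label{cor:transfer}
For every $P$ and $T$,
\begin{equation}\label{eq:ratio}
  \E\RAH(T)=O\Big(\min\{\ln K,\ln(2T)\}\,\max_{t\le T}G_t+\ln K\Big).
\end{equation}
Furthermore, let $c>0$ and $\gamma\in(0,1]$, and suppose that for each $t\le T$ some algorithm has expected regret at most $ct^\gamma$ after $t$ rounds under $P$. Then $\E\RAH(T)=O(cT^\gamma/\gamma+\ln K)$.
\end{corollary}

\begin{proof}
For \eqref{eq:ratio}, take $s=T$ and $s=0$ in \eqref{eq:D}. For the second claim, $S_T\le c\sum_{t\le T}t^{\gamma-1}\le cT^\gamma/\gamma$.
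\end{proof}

The second claim applies uniformly over any set of distributions. Whenever the minimax regret of an i.i.d.\ model grows like a positive power of $t$, AdaHedge is therefore minimax optimal for that model, up to a constant factor and the additive term.

When $G_t$ grows more slowly than any power, $S_T$ can exceed $G_T$ by a logarithmic factor. We next show that every algorithm that does not know $P$ has to pay this factor, as well as the additive term. Call a function $g\colon[1,T]\to[0,\infty)$ \emph{regular} if $g(t)$ is nondecreasing, $g(t)/\sqrt t$ is nonincreasing, and $g(1)\le\sqrt{\ln K}$. The last requirement is only a normalisation: $G_t\le\sqrt{t\ln K}$ always holds, so $g$ may be replaced by $\min\{g(t),\sqrt{t\ln K}\}$. Let $\mathcal P(g)$ be the set of distributions on $[0,1]^K$ with $G_t\le g(t)$ for $t=1,\dots,T$.

\begin{theorem}\label{thm:minimax}
For all $K\ge2$, all $T\ge\ln K$ and every regular $g$,
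\[
  \inf_A\sup_{P\in\mathcal P(g)}\E R_A(T)=\Theta\Big(\int_{\max\{1,T/K\}}^T\frac{g(t)}{t}\dif t+\ln K\Big).
\]
The lower bound holds for algorithms that know $g$ and $T$. The upper bound is attained by AdaHedge, which knows neither.
\end{theorem}

The choice $g=0$ shows that the additive $\ln K$ is necessary. For $g(t)=\sqrt{\ln K}\min\{\sqrt t,T^{1/4}\}$ the integral is at least $g(T)\min\{\ln K,\frac12\ln T\}$, and $g(T)\ge\ln K$ once $T\ge\ln^2K$. So the factor in \eqref{eq:ratio} is optimal too. If no worst-case guarantee is required, we can even identify the best constant in front of the harmonic sum.

\begin{theorem}\label{thm:one}
For every $c>1$ there are an algorithm $A$ and a constant $c'$ such that $\E R_A(T)\le cS_T+c'\ln K$ for all $K$, $T$ and $P$. For $c<1$ this is impossible, even if $A$ knows $T$.
\end{theorem}

Both theorems are proved in the Additional Material.

\section{Examples}\label{sec:examples}

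To apply Theorem~\ref{thm:main} one only has to bound an expected maximum of sums of independent variables. No further reasoning about the algorithm is needed.

\paragraph{Gaps and Bernstein Conditions.}
Suppose that $\E(\ell_1^k-\ell_1^{k^*})^2\le c\,(m^k)^\beta$ for all $k$, where $c\ge1$ and $\beta\in[0,1]$. If $\beta=1$, the inequality $(y-a)_+\le y^2/(4a)$ gives $B_T\le1+c/4$, so the regret is $O(c\ln K)$. A gap of $\alpha$ is the special case $c=1/\alpha$. If $\beta<1$, then for $\lambda\in(0,1]$,
\[
  G_t\le\frac1\lambda\ln\sum_k\E e^{\lambda(L_t^{k^*}-L_t^k)}
  \le\frac{\ln K}{\lambda}+t\max_k\big(\lambda c(m^k)^\beta-m^k\big)
  \le\frac{\ln K}{\lambda}+t(\lambda c)^{1/(1-\beta)}.
\]
Balancing the two terms, or using $G_t\le t$ when $t<\ln K$, we get $G_t\le2(c\ln K)^{1-\gamma}t^\gamma$ with $\gamma=\frac{1-\beta}{2-\beta}$. For each fixed $\beta$ we thus recover the rates of \cite{KGE} for $K$ actions.

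\paragraph{Correlated Losses.}
For the $0/1$ losses of classifiers from a class of VC dimension $d$, chaining gives $G_t\le\E\max_k(-Z_t^k)=O(\sqrt{dt})$ \cite{DL}. AdaHedge then has regret $O(\sqrt{dT}+\ln K)$, although it knows nothing about the class. Correlation helps in the presence of a gap as well. Let all $K$ actions be copies of two classifiers that always disagree, the better of which errs with probability $(1-\alpha)/2$. Gap and Bernstein bounds give $O(\ln(K)/\alpha)$. But copies do not affect $G_t$, and \eqref{eq:coordG} below gives $G_t\le\min\{\sqrt t,1/(\alpha^3t)\}$. So the regret of AdaHedge is $O(1/\alpha+\ln K)$.

\paragraph{Other Hedging Algorithms.}
Hedge with learning rate proportional to $\sqrt{\ln(K)/t}$ does not satisfy Theorem~\ref{thm:main}: its regret can be $\Omega(\sqrt{T\ln K})$ when $c=\beta=1$ \cite{MG}, in which case $D_T=O(\ln K)$. Follow-the-Leader comes closer, but it fails too.

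\begin{proposition}\label{prop:ftl}
Follow-the-Leader has expected regret $O(S_T+\ln(K)\ln(2T))$ for every $P$. For arbitrarily large $T$ there is a distribution with $\ln K=\Theta(\ln T)$ and $S_T\le1$ on which its expected regret is $\Omega(\ln(K)\ln(T))$.
\end{proposition}

The proof is in the Additional Material. On that distribution AdaHedge has regret $O(\ln K)$, so its guarantee cannot be obtained just by competing with Follow-the-Leader.

\section{Proof of Lemma~\ref{lem:root}}\label{sec:proof}

We need a comparison between sums of different lengths. Convexity alone would give the following lemma with $1/n$ in place of $1/(2\sqrt n)$.

\begin{lemma}\label{lem:lindeberg}
For any prior, $\vx\in\mathbb R^K$, $\eta\in(0,1]$ and all integers $n\ge1$ and $s\ge0$,
\[
  \E F\Big(\vx+\frac{\eta}{2\sqrt n}\vZ_{ns}\Big)\le\E F(\vx+\eta\vZ_s).
\]
\end{lemma}

\begin{proof}
It is enough to treat $s=1$. In general we can then replace the $s$ groups of $n$ summands one at a time, conditioning on the other groups and absorbing them into $\vx$.

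Let $w^k\propto\pi^ke^{-x^k}$ and $U^k=\w\cdot\vxi_1-\xi_1^k$. Each $U^k$ is a centred version of a variable in $[-1,1]$, so $|U^k|\le2$ and $\sigma_k^2=\E(U^k)^2\le1$. Put $q=\sum_kw^k\sigma_k^2=\E\Var_{\w}(\vxi_1)$ and $a=\eta/(2\sqrt n)\le1/2$. We use $\E[\w\cdot\vZ_n]=0$ and Jensen's inequality, then $e^y\le1+y+\frac34y^2$ for $y\le1$, and finally $e^y\le1+\frac43y$ for $0\le y\le\frac3{16}$:
\[
  \E F(\vx+a\vZ_n)-F(\vx)\le\ln\sum_kw^k\big(\E e^{aU^k}\big)^n\le\ln\sum_kw^ke^{\frac3{16}\eta^2\sigma_k^2}\le\frac{\eta^2q}{4}.
\]
In the other direction, the coordinates of $\vxi_1$ lie in $[-1,1]$, so Taylor's formula and \eqref{eq:stable} give
\[
  \E F(\vx+\eta\vxi_1)-F(\vx)\ge q\int_0^\eta(\eta-u)e^{-2u}\dif u\ge\eta^2q\int_0^1(1-y)e^{-2y}\dif y=\frac{1+e^{-2}}{4}\,\eta^2q.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:root}]
For Hedge with the given prior and a learning rate $\lambda\le1$, define
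\[
  a_t(\lambda)=-\E[\w_{t+1}\cdot\vxi_t]=-\tfrac1t\E[\w_{t+1}\cdot\vZ_t].
\]
This is the expected difference between the true and the empirical mean loss of $\w_{t+1}$. Since $\delta_t+\delta_t^+=(\w_t-\w_{t+1})\cdot\vl_t$ and $\E[\w_t\cdot\vxi_t]=0$,
\[
  \E\sum_{t\le h}(\delta_t+\delta_t^+)=\sum_{t\le h}a_t(\lambda)+\E(\w_1-\w_{h+1})\cdot\vmu.
\]
The last term lies in $[-1,1]$, so by Lemma~\ref{lem:twogaps}
\begin{equation}\label{eq:gapgen}
  \E\Delta_h(\lambda)-1\le\sum_{t\le h}a_t(\lambda)\le(1+e)\E\Delta_h(\lambda)+1.
\end{equation}

We first show that $a_t(\lambda)$ varies slowly with $t$. The weights $\tilde w_t^k\propto w_t^ke^{-\lambda\mu^k}$ are independent of $\vxi_t$, so
\[
  a_t(\lambda)=\E[(\tilde\w_t-\w_{t+1})\cdot\vxi_t]=\E\int_0^\lambda\Var_{\w_{t,u}}(\vxi_t)\dif u,
  \qquad w_{t,u}^k\propto w_t^ke^{-(\lambda-u)\mu^k-u\ell_t^k}.
\]
Write $q(\w)=\E\Var_{\w}(\vxi_1)$ for fixed $\w$. By \eqref{eq:stable}, $a_t(\lambda)$ is within a factor $e^\lambda$ of $\lambda\E q(\w_t)\ge0$, and $q(\w_t)\le e^{\lambda(t'-t)}q(\w_{t'})$ for $t\le t'$. Taking $\lambda=\eta/n$, we find that for every $s\ge1$
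\begin{equation}\label{eq:slow}
  0\le a_t(\eta/n)\le e^{(n+1)/n}a_{ns}(\eta/n)\le3\,a_{ns}(\eta/n)\qquad\text{if }n(s-1)<t\le ns.
\end{equation}

Next we compare the two learning rates. Let $\vx=\eta s\vmu$, and consider
\[
  \varphi(u)=\E F(\vx+u\vZ_{ns})-F(\vx),\qquad\psi(u)=\E F(\vx+u\vZ_s)-F(\vx).
\]
Both functions are convex and nonnegative, and they vanish at $0$. Because $\vx+\frac\eta n\vZ_{ns}=\frac\eta n\vL_{ns}$ and $\vx+\eta\vZ_s=\eta\vL_s$, we have $\varphi'(\eta/n)=ns\,a_{ns}(\eta/n)$ and $\psi'(\eta)=s\,a_s(\eta)$. Convexity of $\varphi$, Lemma~\ref{lem:lindeberg} and convexity of $\psi$ give, in turn,
\[
  \Big(\frac{\eta}{2\sqrt n}-\frac\eta n\Big)\varphi'\Big(\frac\eta n\Big)\le\varphi\Big(\frac{\eta}{2\sqrt n}\Big)\le\psi(\eta)\le\eta\,\psi'(\eta).
\]
For $n\ge16$ the first factor is at least $\eta/(4\sqrt n)$, so $a_{ns}(\eta/n)\le4a_s(\eta)/\sqrt n$. Together with \eqref{eq:slow} this yields
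\[
  \sum_{t\le h}a_t(\eta/n)\le12\sqrt n\sum_{s\le\ceil{h/n}}a_s(\eta).
\]
The lemma follows by applying \eqref{eq:gapgen} to both sides, since $12(1+e)<45$.
\end{proof}

\section{Conclusion and Future Work}\label{sec:conclusion}

On i.i.d.\ losses, the mixability gap measures a harmonic sum of the best regrets that any algorithm could have achieved. By tuning its learning rate to this quantity, AdaHedge exploits whatever makes a distribution easy, and what it loses to an algorithm that knows the distribution is unavoidable in the minimax sense.

Three questions remain. First, our proof gives a very large value for the constant in Theorem~\ref{thm:main}, whereas Theorem~\ref{thm:one} suggests that the truth is small. Second, we have not covered the later version of AdaHedge \cite{FF}, which changes the learning rate in every round and so destroys the symmetry behind \eqref{eq:loo}. Third, the optimal regret has the same simple form when the losses are independent but not identically distributed, provided that one action has the smallest mean in every round. We do not know the price of ignorance in that setting.

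\begin{thebibliography}{99}\small
\bibitem{FS} Y.~Freund and R.~E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. \emph{Journal of Computer and System Sciences}, 55:119--139, 1997.
\bibitem{CBL} N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.
\bibitem{AH} T.~van Erven, P.~Gr\"unwald, W.~M. Koolen, and S.~de Rooij. Adaptive Hedge. In \emph{NIPS}, 2011. arXiv:1110.6416.
\bibitem{GSE} P.~Gaillard, G.~Stoltz, and T.~van Erven. A second-order bound with excess losses. In \emph{COLT}, 2014.
\bibitem{MG} J.~Mourtada and S.~Ga\"iffas. On the optimality of the Hedge algorithm in the stochastic regime. \emph{Journal of Machine Learning Research}, 20(83):1--28, 2019.
\bibitem{KGE} W.~M. Koolen, P.~Gr\"unwald, and T.~van Erven. Combining adversarial guarantees and stochastic fast rates in online learning. In \emph{NIPS}, 2016.
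\bibitem{FF} S.~de Rooij, T.~van Erven, P.~Gr\"unwald, and W.~M. Koolen. Follow the leader if you can, hedge if you must. \emph{Journal of Machine Learning Research}, 15:1281--1316, 2014.
\bibitem{SMART} S.~Banerjee, A.~Bhatt, and C.~L. Yu. The SMART approach to instance-optimal online learning. arXiv:2402.17720, 2024.
\bibitem{LLR} W.~M. Koolen, T.~van Erven, and P.~Gr\"unwald. Learning the learning rate for prediction with expert advice. In \emph{NIPS}, 2014.
\bibitem{AABR} J.~Abernethy, A.~Agarwal, P.~L. Bartlett, and A.~Rakhlin. A stochastic view of optimal regret through minimax duality. In \emph{COLT}, 2009.
\bibitem{Mayo} J.~J. Mayo. Minimax-optimal small-loss bounds for online linear optimisation on $\ell_p$ balls. arXiv:2610.36097, 2026.
\bibitem{BM} S.~Boucheron and P.~Massart. A high-dimensional Wilks phenomenon. \emph{Probability Theory and Related Fields}, 150:405--433, 2011.
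\bibitem{Kol} V.~Koltchinskii. Local Rademacher complexities and oracle inequalities in risk minimization. \emph{Annals of Statistics}, 34:2593--2656, 2006.
\bibitem{LRS} T.~Liang, A.~Rakhlin, and K.~Sridharan. Learning with square loss: Localization through offset Rademacher complexity. In \emph{COLT}, 2015.
\bibitem{KKM} W.~Kot{\l}owski, W.~M. Koolen, and A.~Malek. Random permutation online isotonic regression. In \emph{NIPS}, 2017.
\bibitem{Cha} S.~Chatterjee. A simple invariance theorem. arXiv:math/0508213, 2005.
\bibitem{CCK} V.~Chernozhukov, D.~Chetverikov, and K.~Kato. Gaussian approximation of suprema of empirical processes. \emph{Annals of Statistics}, 42:1564--1597, 2014.
\bibitem{Wat} S.~Watanabe. Equations of states in singular statistical estimation. \emph{Neural Networks}, 23:20--34, 2010.
\bibitem{VBRS} S.~Voitovych, A.~Block, A.~Rakhlin, and A.~Shetty. Oracle-efficient and parameter-free agnostic smoothed online learning. arXiv:2610.10499, 2026.
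\bibitem{Kac} M.~Kac. Toeplitz matrices, translation kernels and a related problem in probability theory. \emph{Duke Mathematical Journal}, 21:501--509, 1954.
\bibitem{DL} L.~Devroye and G.~Lugosi. \emph{Combinatorial Methods in Density Estimation}. Springer, 2001.
\bibitem{Tsy} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\end{thebibliography}

\clearpage
\appendix
\section{Additional Material}

\begin{proof}[Proof of Lemma~\ref{lem:base}]
Let $s$ attain the minimum in \eqref{eq:D} and write $B=B_s$. Then $\eta\le1/(200B)\le1/200$.

Suppose first that $s\ge1$. We claim that $X=\ell_1^k-\ell_1^{k^*}$ satisfies
\begin{equation}\label{eq:bernstein}
  \E X^2\le66B\,(m^k+B/s)\qquad\text{for every }k.
\end{equation}
Let $\sigma^2\le1$ be the variance of $X$. As $\E X^2\le\sigma^2+m^k$, there is nothing to prove if $\sigma^2<64B^2/s$. Otherwise let $t=\ceil{64B^2/\sigma^2}$, which is at most $\min\{s,65B^2/\sigma^2\}$, and let $Y=Z_t^{k^*}-Z_t^k$. Then $\E Y^2=t\sigma^2\ge64B^2$ and $\E Y^4\le3(t\sigma^2)^2+4t\sigma^2\le4(t\sigma^2)^2$. By H\"older's inequality,
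\[
  \E Y_+=\tfrac12\E|Y|\ge\frac{(\E Y^2)^{3/2}}{2(\E Y^4)^{1/2}}\ge\frac{\sigma\sqrt t}{4}\ge2B.
\]
Therefore $B\ge\E(Y-tm^k)_+\ge2B-tm^k$. It follows that $tm^k\ge B$ and so $\sigma^2\le65Bm^k$, which proves \eqref{eq:bernstein}.

For every $h'$, the decomposition of the loss of Hedge gives
\begin{equation}\label{eq:pseudo}
  0\le\E\sum_{t\le h'}\w_t\cdot\vm=\E\Delta_{h'}+\E M_{h'}-h'\mu^*.
\end{equation}
Take $h'=\min\{h,s\}$. By Lemma~\ref{lem:twogaps}, $\delta_t\le\eta\sum_kw_t^k(\ell_t^k-\ell_t^{k^*})^2$. With \eqref{eq:bernstein}, \eqref{eq:pseudo} and \eqref{eq:N} this implies $\E\Delta_{h'}\le66\eta B(\E\Delta_{h'}+N_h+B)$. Since $66\eta B\le1/2$, we conclude that
\[
  \E\Delta_{\min\{h,s\}}\le N_h+B.
\]
This inequality is trivially true for $s=0$ as well. It proves the lemma if $h\le s$, because $B\le D_T/\ln2$.

If $h>s$, we apply Lemma~\ref{lem:twogaps} and \eqref{eq:loo} to the remaining rounds. We have $\E M_h\le h\mu^*+N_h$ by \eqref{eq:N}, $\E M_s\ge s\mu^*-\E\Delta_s$ by \eqref{eq:pseudo}, and $\E[\w_{t+1}\cdot\vL_t]\ge t\mu^*-G_t$ by \eqref{eq:sandwich}. Writing $\Sigma=\sum_{s<t\le T}G_t/t$, we obtain
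\[
  \E\Delta_h\le\E\Delta_s+e^\eta\big(N_h+\E\Delta_s+\Sigma\big)\le3.02\,N_h+2.01\,B+1.01\,\Sigma\le4(N_h+D_T).\qedhere
\]
\end{proof}

The next two proofs use the variable $\Gamma_t=\max_k\big(L_t^{k^*}-L_t^k+tm^k/2\big)\ge0$. It is the regret that $k^*$ would have if all differences in mean were halved.

\begin{lemma}\label{lem:gamma}
For every $P$ and $t$ we have $\E\Gamma_t\le8G_{\floor{t/16}}+8\ln K+23$.
\end{lemma}

\begin{proof}
Let $s=\floor{t/16}$. For the uniform prior, $\max_k(-y^k)-\ln K\le F(\vy)\le\max_k(-y^k)$. Lemma~\ref{lem:lindeberg} with $\eta=1$, $n=16$ and $\vx=s\vm$ therefore gives
\[
  \E\max_k\big(-sm^k-Z_{16s}^k/8\big)\le\E\max_k\big(-sm^k-Z_s^k\big)+\ln K=G_s+\ln K.
\]
The left-hand side equals $\E\Gamma_{16s}/8$, because $\E Z_{16s}^{k^*}=0$. At most $15$ rounds remain, and each increases $\Gamma$ by at most $3/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
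Write $D=D_T\ge\ln2$ and $r=\ln(K)/\eta$.

\emph{The regret of $k^*$.} For Hedge with the uniform prior and rate $\eta_0$ we have $N_T\le\ln(K)/\eta_0=200D$. By \eqref{eq:split}, \eqref{eq:sandwich} and Lemma~\ref{lem:base}, every stopping time $\tau\le T$ thus satisfies
\[
  \E\big[L_\tau^{k^*}-L_\tau^*\big]\le\E\Delta_T(\eta_0)+200D\le1004D.
\]
We apply this to first passage times and, together with Lemma~\ref{lem:gamma}, to constant times. For all $y>0$ and $h\le T$ this gives
\begin{equation}\label{eq:oracle}
  \Pr\Big(\max_{t\le T}\big(L_t^{k^*}-L_t^*\big)\ge y\Big)=O(D/y),\qquad\E\Gamma_h=O(D).
\end{equation}

\emph{Blocks.} Let $n\ge16$ be an integer, to be fixed below as an absolute constant. Put $x=nD$ and $C_0=200n$. If $r<200x$, the claimed bound exceeds one. So assume that $r\ge200x$, which means that $n\eta\le\eta_0$.

Run Hedge with rate $\eta$ on an infinite i.i.d.\ sequence, and cut the rounds into consecutive blocks as follows. Given the past, the run from the start of a block is a fresh run of Hedge on i.i.d.\ losses, with the current weights as its prior. We mark the quantities of this fresh run with a prime. Let $h$ be the first integer $t\le T$ with $N'_t(\eta)\ge x$, or $h=T$ if there is none. In either case $N'_h(\eta)\le x+1$. The block is \emph{interrupted} after the first round $t\le h$ in which
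\[
  \Delta'_t\ge x/16\qquad\text{or}\qquad L_t'^{\,k^*}-L_t'^{\,*}\ge x,
\]
and otherwise it ends after $h$ rounds. It is \emph{good} if it is not interrupted and $\Gamma'_h\le x/4$, and \emph{bad} otherwise.

\emph{Bad blocks are rare.} By \eqref{eq:N}, $N'_{\ceil{h/n}}(n\eta)\le N'_h(\eta)/n+1\le D+2$. Conditionally on the past, Lemmas~\ref{lem:root} and~\ref{lem:base} give
\[
  \E\Delta'_h(\eta)\le45\sqrt n\,\big(4(D+2)+4D+1\big)=O(x/\sqrt n).
\]
By Markov's inequality and \eqref{eq:oracle}, the conditional probability that the block is bad is $O(1/\sqrt n)$. We fix $n$ so that it is at most $1/36$.

\emph{Good blocks make progress.} Call the value of $M'-L'^{\,k^*}$ at the end of a block its \emph{progress}. Progress is additive over blocks, so by \eqref{eq:sandwich} the total progress of any initial sequence of blocks is at most $r$. Since $M'\ge L'^{\,*}$, the interruption rule ensures that every block has progress at least $-(x+1)\ge-2x$. A good block of length less than $T$ has $N'_h(\eta)\ge x$. As $L_h'^{\,k}-L_h'^{\,k^*}\ge hm^k/2-\Gamma'_h$ for all $k$, its progress is at least
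\[
  N'_{h/2}(\eta)-\Gamma'_h\ge\tfrac12N'_h(\eta)-\Gamma'_h\ge x/4,
\]
where we used concavity of $N'$.

\emph{Counting.} Let $j=\ceil{8r/x}$, and let $b$ be the number of bad blocks among the first $j$. Each block contributes at most $x/16+1/8$ to the gap. Since $x>11$ and $r\ge200x$, the first $j$ blocks together contribute less than $r$. If $\Delta_T(\eta)\ge r$, they must therefore all end before round $T$, and then
\[
  (j-b)\,\frac x4-2bx\le r\le\frac{jx}{8},
\]
which means that $b\ge j/18$. Whether a block is bad is determined when it ends, so the Azuma--Hoeffding inequality applies to $b$ and gives
\[
  \Pr\big(\Delta_T(\eta)\ge r\big)\le\Pr\big(b\ge j/18\big)\le e^{-2j/36^2}\le e^{-r/(81x)}\le e^{-r/(C_0D)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ftl}]
Every leader $k$ after $t$ rounds satisfies $tm^k/2\le\Gamma_t$. By \eqref{eq:split} and Lemma~\ref{lem:gamma}, the expected regret is at most
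\[
  G_T+1+\sum_{t<T}\frac{16G_{\floor{t/16}}+16\ln K+46}{t}=O\big(S_T+\ln(K)\ln(2T)\big).
\]

For the second claim let $J\ge2$, $T=4^J$ and $\epsilon=1/((J+1)T)$. Take groups $j=1,\dots,J$ of $4^J$ independent actions each. An action in group $j$ has loss $1$ with probability $2^{-j}$, and loss $j\epsilon$ otherwise. One further action always has loss $(J+1)\epsilon=1/T$. Then $G_t\le t\mu^*\le t/T$, so $S_T\le1$.

Let $2\le j\le J$ and $J2^{j-2}<t\le J2^{j-1}$. A given action in group $j$ avoids loss $1$ in all rounds before $t$ with probability at least $4^{-t2^{-j}}\ge2^{-J}$. So with probability at least $1/2$, some action in the group does. In that event all leaders belong to groups $1,\dots,j$, and hence the expected loss of Follow-the-Leader in round $t$ is at least $2^{-j-1}$. Summing over $t$ and $j$, and using $L_T^*\le1$, we get expected regret at least $J(J-1)/8-1$.
\end{proof}

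\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
Let $I$ denote the integral and $V$ the minimax regret.

\emph{Upper bound.} Take $s=\floor{T/K}$ in \eqref{eq:D}. If $s\ge1$, then $(B_s-1)\ln K\le g(T/K)\ln K\le I$, and otherwise $B_s=1$. Since $g(t)/t$ is nonincreasing, $\sum_{s<t\le T}g(t)/t\le g(1)+I$. Hence $D_T\le2I+3\ln K$ on $\mathcal P(g)$, and Theorem~\ref{thm:main} applies.

\emph{A family of distributions.} For the lower bound we use Assouad's method \cite{Tsy}, with coordinates that are learned at different time scales. Let $d=\floor{\log_2K}\ge\frac12\ln K$, and label the actions by vectors $a\in\{0,1\}^d$ so that every vector occurs. Each coordinate $i$ that is in use has a probability $p_i>0$, a bias $\epsilon_i\in(0,1]$ and a time scale $\tau_i=1/(p_i\epsilon_i^2)$, where $\sum_ip_i\le1$. For $\theta\in\{0,1\}^d$, a loss vector is drawn from $P_\theta$ as follows. With probability $p_i$ coordinate $i$ is selected, a bit $Y$ is drawn that equals $\theta_i$ with probability $(1+\epsilon_i)/2$, and action $a$ gets loss $|a_i-Y|$. If no coordinate is selected, all losses are zero.

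Under $P_\theta$, action $a$ has $m^a=\sum_ip_i\epsilon_i|a_i-\theta_i|$. Moreover $G_t=\sum_i\E(W_t^i)_+$, where $W_t^i$ is a random walk that steps up when $i$ is selected and $Y\ne\theta_i$, and down when $i$ is selected and $Y=\theta_i$. Its mean is negative and its variance is at most $tp_i$, so $\E(W_t^i)_+\le\sqrt{tp_i}$. Also, $\cosh\epsilon-\epsilon\sinh\epsilon\le1-\epsilon^2/2$ implies $\E e^{\epsilon_iW_t^i}\le e^{-t/(2\tau_i)}\le\tau_i/t$. As $y_+\le e^{\epsilon y}/\epsilon$, we obtain
\begin{equation}\label{eq:coordG}
  G_t\le\sum_i\frac1{\epsilon_i}\min\Big\{\sqrt{\frac t{\tau_i}},\ \frac{\tau_i}{t}\Big\}.
\end{equation}

If $\theta$ and $\theta'$ differ only in coordinate $i$, the Hellinger affinity of $P_\theta$ and $P_{\theta'}$ is $1-p_i+p_i(1-\epsilon_i^2)^{1/2}\ge1-1/\tau_i$. Affinities multiply over independent rounds, and Le Cam's inequality \cite{Tsy} states that distributions $Q,Q'$ with affinity $\rho$ satisfy $\int\min\{\mathrm dQ,\mathrm dQ'\}\ge\rho^2/2$. For uniformly random $\theta$, any algorithm therefore puts expected weight at least $\frac14(1-1/\tau_i)^{2(t-1)}$ on the actions with $a_i\ne\theta_i$ in round $t$. If all $\tau_i\le2T$, then by \eqref{eq:split} its average expected regret is at least
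\begin{equation}\label{eq:assouad}
  \sum_i\frac{p_i\epsilon_i}{4}\sum_{t=0}^{T-1}\Big(1-\frac1{\tau_i}\Big)^{2t}\ge\sum_i\frac{1-e^{-2T/\tau_i}}{8\epsilon_i}\ge\frac1{13}\sum_i\frac1{\epsilon_i}.
\end{equation}

\emph{The additive term.} Use all coordinates, with $p_i=1/d$ and $\epsilon_i=1$. Then $G_t=0$ and $\tau_i=d\le2T$, so $13V\ge d$.

\emph{The integral.} Let $J=\min\{\ceil{d/2},1+\floor{\log_4T}\}$ and $t_j=4^{-j}T$. For $0\le j<J$ we have $t_j\ge1$, and we put $v_j=g(t_j)/\sqrt{t_j\ln K}$, with $v_{-1}=0$. By regularity the increments $u_j=v_j-v_{j-1}$ are nonnegative and sum to at most $1$. Define
\[
  z_j=u_j\sqrt{t_j\ln K},\qquad d_j=1+\floor{u_jd/2}.
\]
Then $z_0=g(t_0)$, and $z_j=g(t_j)-g(t_{j-1})/2$ for $j\ge1$. Also $\sum_jd_j\le J+\floor{d/2}\le d$. To each $j$ with $z_j\ge3d_j$ we assign $d_j$ coordinates with bias $3d_j/z_j$ and time scale $t_j$. This is a valid choice, since
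\[
  \sum_ip_i\le\sum_j\frac{z_j^2}{9d_jt_j}=\sum_j\frac{u_j^2\ln K}{9d_j}\le\frac{2\ln K}{9d}\sum_ju_j\le\frac49.
\]
By \eqref{eq:coordG}, for $1\le t\le T$,
\[
  3G_t\le\sqrt{t\ln K}\sum_{j:\,t_j\ge t}u_j+\sum_{j:\,t_j<t}z_j\frac{t_j}{t}\le g(t)+\frac43g(t).
\]
Here the first sum telescopes and $g(t)/\sqrt t$ is nonincreasing, while in the second sum $z_j\le g(t_j)\le g(t)$. So every $P_\theta$ lies in $\mathcal P(g)$. The indices $j$ that received no coordinates have $z_j/3<d_j$, and thus \eqref{eq:assouad} gives
\[
  13V\ge\frac13\sum_{j<J}z_j-d\ge\frac16\sum_{j<J}g(t_j)-d.
\]
Finally, $t_{2J}\le\max\{1,T/K\}$, so the intervals $[t_{j+1},t_j]$ with $j<2J$ cover the range of integration. As $g$ is nondecreasing, $I\le2\ln(4)\sum_{j<J}g(t_j)$. Hence $13V\ge I/18-d$. Together with $13V\ge d\ge\frac12\ln K$, this shows that $V=\Omega(I+\ln K)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
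For $c>1$, use Theorem~\ref{thm:formula} with $\eta=\ln c$.

For the converse, let $T$ be large and $\epsilon=1/\ln T$. The actions are the $K=2T+1$ multiples $a$ of $1/T$ in $[-1,1]$. Let $Y_t\in\{-1,1\}$ be i.i.d.\ with mean $\theta\in[-\epsilon,\epsilon]$, and set $\ell_t^a=\frac12+\frac\epsilon8a^2-\frac14aY_t\in[0,1]$. Then
\[
  \mu^a=\frac12+\frac{(\epsilon a-\theta)^2-\theta^2}{8\epsilon},
\]
and the same formula gives $L_t^a/t$ if $\theta$ is replaced by the sample mean $\bar Y_t$. Some action has $(\epsilon a-\theta)^2/(8\epsilon)\le1/T$, so for $t\le T$,
\[
  G_t\le\frac{t(\E\bar Y_t^2-\theta^2)}{8\epsilon}+1\le\frac1{8\epsilon}+1.
\]
Hence $S_T\le(1+o(1))\ln^2(T)/8$, uniformly in $\theta$.

Any algorithm defines an estimator $\hat\theta_t=\epsilon\sum_aw_t^aa$ based on $t-1$ observations, and by convexity $\w_t\cdot\vm\ge(\hat\theta_t-\theta)^2/(8\epsilon)-1/T$. Draw $\theta$ from the density $\epsilon^{-1}\cos^2(\pi\theta/(2\epsilon))$, whose Fisher information is $\pi^2/\epsilon^2$. One observation has Fisher information at most $1/(1-\epsilon^2)$. The van Trees inequality \cite{Tsy} bounds the average squared error from below by the reciprocal of the total information, so $\E(\hat\theta_t-\theta)^2\ge(1-\epsilon^2)/(t+\pi^2/\epsilon^2)$. By \eqref{eq:split}, for some $\theta$ the expected regret is at least
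\[
  \frac{1-\epsilon^2}{8\epsilon}\sum_{t=1}^T\frac1{t+\pi^2/\epsilon^2}-1=(1-o(1))\frac{\ln^2T}{8}.
\]
Since $\ln K=O(\ln T)$, this exceeds $cS_T+c'\ln K$ for large $T$ whenever $c<1$.
\end{proof}

\end{document}
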